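\documentclass[twoside,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\ind}[1]{\mathds{1}[#1]}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
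\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{\Large\bf Near-Optimal Memorization with\\ Invariant Convolutional Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Dirksen, Finke, and Geuchen bounded the size of an invariant convolutional threshold network that interpolates a given two-class data set in terms of a mutual covering of the classes. We improve their theorem for the same architecture and for every finite group of orthogonal transformations. Consider $H\times W$ images with $L$ color channels and norm at most $R$ whose classes are $\delta$-separated up to translation. We show that $\OO((R/\delta)(L+\log HW))$ filters in the first layer suffice for every such data set, and that order $LR/\delta$ filters can be necessary. The previous bound can be of order $(R/\delta)LHW$ or larger. We also make the second layer sparse, which gives a parameter count that is optimal up to logarithmic factors for large data sets with worst-case labels, and we remove the logarithmic loss from the radii of the covering. The networks are computed by a randomized algorithm. The main step of the proof shows that a few random filters, evaluated at all positions, give an almost Gaussian histogram for all inputs simultaneously.
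\end{abstract}

\section{Introduction}

The study of \emph{memorization capacity} asks how large a neural network must be in order to reproduce the labels of a data set. Classical results treat the worst case over all sets of $N$ samples. \citet{DFG24} instead bounded the size through the geometry of the given data. \citet{DFG26} recently extended this approach to convolutional networks that are invariant under a finite group.

Let us recall their theorem for translations of $H\times W$ images with $L$ color channels and norm at most $R$. Suppose that, up to translation, the two classes are covered by $M^+$ and $M^-$ balls. A ball whose center has distance $\Delta\ge\delta$ from the centers of the other class must have radius at most a small multiple of $\Delta/\sqrt{\log(2eR/\Delta)}$. Then a randomized algorithm finds, with probability $1-\eta$, an interpolating network with
\begin{equation}\label{eq:old}
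K_{\mathrm{old}}\asymp \frac R\delta\log\frac{2M^+M^-HW}{\eta}+R\omega
\end{equation}
filters in the first layer, at most $M^+$ filters in the second layer, and $\OO((L+M^+)HWK_{\mathrm{old}})$ parameters. Here $\omega$ measures the Gaussian widths of the covering's components.

The proof of \eqref{eq:old} treats each of the $HW$ positions as a separate fully-connected layer. It therefore gains nothing from the fact that one filter produces $HW$ hyperplanes. The experiments of \citet{DFG26} suggest that there is something to gain: on MNIST, their network stops improving at about $60$ filters, and its fully-connected counterpart at about $30\,000$ neurons. We address the following question.
\begin{center}
\emph{How many filters and parameters does an invariant network really need?}
\end{center}
We keep the architecture and change how its weights are chosen. This gives the following results.
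\begin{enumerate}
\item \textbf{A near-optimal number of filters.} In Section~\ref{sec:translation} we replace $K_{\mathrm{old}}$ by the minimum of $K_{\mathrm{old}}$ and $(R/\delta)(L+\log(2HW/\eta))$. The new term involves neither covering numbers nor Gaussian widths. In Section~\ref{sec:lower} we show that order $LR/\delta$ filters can be necessary, whatever follows the first layer.
\item \textbf{A sparse second layer.} Each filter of the second layer needs only $\OO(\kappa+\log(2M^+M^-HW/\eta))$ nonzero weights instead of $HWK_{\mathrm{old}}$. Here $\kappa\le 2R\omega$ is a local dimension of the data. For $N\ge LHW+R/\delta$ samples, the parameter count is $N$ up to logarithmic factors, and we prove a matching lower bound.
\item \textbf{Larger components.} The radii may be as large as $\Delta/5$. If the centers are given to the algorithm, they may be $\beta\Delta$ for any fixed $\beta<1/2$. The value $1/2$ cannot be reached.
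\item \textbf{Arbitrary finite groups.} In Appendix~\ref{sec:general} we prove the upper bounds for every finite group of orthogonal transformations. The role of $L$ is then played by the least number of orbits that span the input space.
\end{enumerate}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean and operator norms, $\B(c,r)$ for a closed Euclidean ball, and $\B_2^d=\B(0,1)\subset\R^d$. The threshold activation is $\sigma(t)=\ind{t>0}$, and $\sign(t)=2\sigma(t)-1$. The Gaussian width is $w(T)=\E\sup_{x\in T}\inp{g}{x}$ with $g\sim\mathcal N(0,I_d)$. The symbols $\lesssim$, $\asymp$, and $\OO$ hide absolute constants unless stated otherwise. Both classes are always nonempty, $0<\delta\le 2R$, and $\eta\in(0,1)$.

\subsection{Related work}

\paragraph{Fully-connected networks.}
Worst-case bounds for threshold networks were given by \citet{Baum88}, \citet{Ver20}, and \citet{Raj21}. The last of these works uses $\widetilde\OO(d/\delta+N)$ parameters for $N$ separated samples and also proves a lower bound on the width of the first layer. Mutual coverings were introduced by \citet{DGJS22} and applied to memorization by \citet{DFG24}. None of these networks is invariant.

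\paragraph{Convolutional neural networks.}
\citet{NH18} proved memorization for convolutional networks with a layer of output dimension at least $N$. The closest work is \citet{DFG26}, and we know of no later improvement of their bound. We take from them the architecture, the invariant covering, and the rule for the biases of the second layer. Random filters combined with a grid of thresholds appear in the invariant features of \citet{MVP15}, and randomly shifted grids in the quantized embeddings of \citet{Jac15}. Our anchor sets are a variant of the class covers of \citet{CC04}.

\paragraph{Random embeddings.}
A threshold layer defines a hyperplane tessellation. For independent hyperplanes, see \citet{PV14} and \citet{DM21}. Uniform approximation of the marginals of independent samples is studied by \citet{BM26}. \citet{DMS22} treat circulant matrices, but they first apply random signs to the input to spread its spectrum, which destroys equivariance. \citet{DaMe26} bound the singular values of random convolutional layers by decomposing the representation, as we do in Lemma~\ref{lem:norm}. Our coupling uses the transportation inequality of \citet{Tal96}. The idea of bounding a supremum through the information carried by the maximizer is due to \citet{RZ16}, with a multiscale version by \citet{AAV18}.

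\section{Translation-invariant memorization algorithm}\label{sec:translation}

In this section $d=LHW$, and $\G$ is the group of the $G=HW$ circular translations, acting on all color channels at once. We phrase the definitions so that they make sense for any finite group $\G$ of orthogonal maps of $\R^d$. The data set is $\X=\X^+\cup\X^-$, and distances are measured by
\[
\dist(x,x')=\min_{Q\in\G}\norm{x-Qx'},
\]
which we extend to sets by taking infima. We write $\G\X^\pm=\{Qx:Q\in\G,\ x\in\X^\pm\}$.

The first layer has $K$ \emph{filters}, each consisting of a weight vector $v_i\in\R^d$ and a bias $\tau_i$. It computes
\begin{equation}\label{eq:layer}
\Phi(x)=\big[\sigma(\inp{x}{Qv_i}+\tau_i)\big]_{i\in[K],\,Q\in\G}.
\end{equation}
The second layer has filters with weights $-u_a\in\R^{K\times\G}$ and biases $m_a$. It is followed by global max pooling and a sum:
\begin{equation}\label{eq:net}
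F(x)=\sign\Big(\sum_a\max_{Q\in\G}\sigma\big(m_a-\inp{\Phi(Q^\top x)}{u_a}\big)\Big).
\end{equation}
Since $\Phi(Q^\top x)_{i,Q'}=\Phi(x)_{i,QQ'}$, the inner product in \eqref{eq:net} is the convolution of $\Phi(x)$ with $u_a$ at position $Q$. Thus \eqref{eq:net} is the architecture of \citet{DFG26}, and $F(Qx)=F(x)$ for all $Q\in\G$. By the \emph{parameters} of $F$ we mean its biases and its nonzero weights.

\begin{definition}[invariant mutual covering; \citealp{DFG26}]\label{def:cover}
A \emph{mutual covering} of $\X$ consists of centers $\Cc^\pm=\{c^\pm_1,\dots,c^\pm_{M^\pm}\}\subset\X^\pm$ and radii $r^\pm_k\ge0$ such that the sets
\[
\X^\pm_{k,Q}=\X^\pm\cap\B(Qc_k^\pm,r_k^\pm),\qquad k\in[M^\pm],\ Q\in\G,
\]
cover $\X^\pm$. Its \emph{components} are the sets $\X_k^\pm=\bigcup_Q\X^\pm_{k,Q}$. Put $\Delta_k^\pm=\dist(c_k^\pm,\Cc^\mp)$. We call the covering \emph{$(\beta,\delta)$-admissible} if $\Delta_k^\pm\ge\delta$ and $r_k^\pm\le\beta\Delta_k^\pm$ for all $k$.
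\end{definition}

With maxima over both signs and all nonempty sets $\X^\pm_{k,Q}$, define
\[
\kappa=\max\frac{w^2(\X^\pm_{k,Q})}{(\Delta_k^\pm)^2},\qquad
\omega=\max\frac{w^2(\X^\pm_{k,Q})}{(\Delta_k^\pm)^3},\qquad
\Lambda=\log\frac{2M^+M^-G}{\eta}.
\]
This is the quantity $\omega$ in \eqref{eq:old}. For $\X\subset R\B_2^d$ we have $\delta\le\Delta_k^\pm\le2R$, and hence
\begin{equation}\label{eq:kappa}
\delta\omega\le\kappa\le2R\omega .
\end{equation}

\begin{theorem}[size of translation-invariant convolutional net]\label{thm:main}
Let $\X\subset R\B_2^{LHW}$ be finite with a $(1/5,\delta)$-admissible mutual covering. For suitable $n,J,q,\lambda$, with probability at least $1-\eta$, Algorithm~\ref{alg} outputs a translation-invariant network with $F=+1$ on $\X^+$ and $F=-1$ on $\X^-$. Its first layer has
\[
K\lesssim\min\Big\{\frac R\delta\Big(L+\log\frac{2HW}\eta\Big),\ \frac R\delta\Lambda+R\omega\Big\}
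\]
filters. Its second layer has at most $M^+$ filters, each with $\OO(\kappa+\Lambda)$ nonzero weights. In particular, it has
\[
\OO\big(LHW\cdot K+M^+(\kappa+\Lambda)\big)
\]
parameters. If a weight vector used by several filters is counted once, it has $\OO\big((LHW+M^+)(\kappa+\Lambda)+K\big)$ parameters.
\end{theorem}

The second term of the minimum is $K_{\mathrm{old}}$, and $\kappa+\Lambda\lesssim K_{\mathrm{old}}$ by \eqref{eq:kappa}. Hence, up to constants, none of these bounds is worse than the earlier one, and the cost of each second-layer filter drops by a factor of at least $HW$. If zero weights are counted too, the count is $\OO((L+M^+)HWK)$ with the new value of $K$. \citet{DFG26} end their algorithm with a pruning step that fits only a fraction of $\X^+$. This step can be appended here without change.

\begin{algorithm}[t]
\caption{sparse invariant memorization}\label{alg}
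\begin{algorithmic}[1]
\Require data $\X^+,\X^-$, integers $n,J,q\ge1$, maximal bias $\lambda>0$
\Ensure invariant network $F$ with $K=nJ$ filters in the first layer
\State $\A\gets\emptyset$, \ $\mathcal Y\gets\X^+$ \label{line:a1}
\While{$\mathcal Y\ne\emptyset$}
  \State pick any $a\in\mathcal Y$ and add it to $\A$
  \State remove from $\mathcal Y$ all $x$ with $\dist(x,a)\le\frac23\dist(a,\X^-)$
\EndWhile \label{line:a2}
\State $h\gets2\lambda/J$
\For{$k\in[n]$} \Comment{all draws are independent}
  \State draw $g_k\sim\mathcal N(0,I_d)$ and $\zeta_k\sim\mathrm{Unif}([0,h))$
  \State $\Theta_k\gets(\zeta_k+h\mathbb Z)\cap[-\lambda,\lambda)$
  \State draw $Q_{k,1},\dots,Q_{k,q}\sim\mathrm{Unif}(\G)$ \label{line:probes}
\EndFor
\State $\Phi(x)\gets[\sigma(\inp{x}{Qg_k}-t)]_{k\in[n],\,t\in\Theta_k,\,Q\in\G}$
\For{$a\in\A$}
  \State $u_a\gets0$
  \For{$(k,j)\in[n]\times[q]$}
    \State $t\gets\min\{t'\in\zeta_k+h\mathbb Z: t'\ge\inp{a}{Q_{k,j}g_k}+\dist(a,\X^-)\}$ \label{line:t}
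    \State if $t\in\Theta_k$, add $1$ to the entry $(k,t,Q_{k,j})$ of $u_a$
  \EndFor
  \State $m_a\gets\min_{x\in\G\X^-}\inp{\Phi(x)}{u_a}$
\EndFor
\State \Return the network \eqref{eq:net}
\end{algorithmic}
\end{algorithm}

We call the points of $\A$ \emph{anchors} and the vectors $Q_{k,j}g_k$ \emph{probes}. In the \emph{exhaustive version} of the algorithm, $q=G$ and line~\ref{line:probes} lists all elements of $\G$. The second layer is then less sparse, but one draw of the first layer serves all data sets.

\begin{theorem}[universal first layer]\label{thm:universal}
There are $n\lesssim L+\log(2HW/\eta)$, $J\lesssim R/\delta$, and $\lambda\lesssim R$ for which the following holds with probability at least $1-\eta$. For every data set $\X\subset R\B_2^{LHW}$ with $\dist(\X^+,\X^-)\ge\delta$, finite or infinite, the exhaustive version defines a finite network that interpolates $\X$.
\end{theorem}

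\begin{proof}[Proof sketch]
Complete proofs of both theorems are in Appendix~\ref{sec:general}. The key step is that, for \emph{every} unit vector $x$, the $nG$ numbers $\inp{x}{Qg_k}$ have an almost standard normal histogram. A single net argument does not show this. A net of the sphere has $e^{\Omega(LHW)}$ points, whereas for a pure frequency the failure probability is only $e^{-\Theta(n)}$.

Instead, we reveal the worst $x$ in stages, starting with its strongest frequencies. Describing $2^j$ frequencies costs about $2^j(L+\log HW)$ bits, and this information is shared among $n$ independent weight vectors. So the part of a typical $g_k$ that matters at stage $j$ can be made exactly Gaussian by a small correction. Later stages need larger corrections, but $x$ is weaker there, and the total effect is controlled by $\norm{x}^2=1$. The corrected parts form a martingale whose sum is Gaussian.

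The filter of an anchor $a$ counts the probes $y$ for which $\inp{x-a}{y}$ exceeds a level of at least $\dist(a,\X^-)$. The Gaussian histogram makes this count smaller near $a$ than on the negative class. Each probe costs one weight, and $\OO(\kappa+\Lambda)$ random probes preserve the gap between the counts.
\end{proof}

\section{Lower bounds and comparison}\label{sec:lower}

The two lower bounds of this section are proved in Appendix~\ref{sec:lowerproofs}.

\subsection{Number of filters}

\begin{theorem}[lower bound on the first layer]\label{thm:lowerK}
Let $\mu_0\ge1$ be the dimension of the space of vectors fixed by $\G$, so that $\mu_0=L$ for translations. If $R/\delta$ exceeds an absolute constant, then there is a finite data set $\X\subset R\B_2^d$ with $\dist(\X^+,\X^-)\ge\delta$ and the following property. If any function of the output of a layer \eqref{eq:layer} interpolates $\X$, then $K\gtrsim\mu_0R/\delta$.
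\end{theorem}

This data set has an admissible covering with zero radii. The worst-case number of filters therefore lies between constant multiples of $LR/\delta$ and $(L+\log HW)R/\delta$. For $L\gtrsim\log HW$ it is determined up to a constant.

\subsection{Number of parameters}

For $N$ samples with $\delta$-separated classes, the covering with zero radii has $\kappa=\omega=0$. With $\eta=1/2$ and shared weight vectors counted once, Theorem~\ref{thm:main} gives
\[
\OO\big((LHW+N+R/\delta)\log(NHW)\big)
\]
parameters. The earlier bound for this covering is $\OO((L+N)HW(R/\delta)\log(NHW))$. The next result shows that our count is optimal up to logarithmic factors when $N\ge LHW+R/\delta$.

\begin{theorem}[lower bound on the parameters]\label{thm:lowerP}
Any $N\ge2$ points in distinct orbits have a labeling for which every interpolating network \eqref{eq:net} has $\Omega(N/\log(dGN))$ parameters. This holds even if shared weight vectors are counted once.
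\end{theorem}

\subsection{An example}

Let $R\ge2\delta$ and let $\X$ be a maximal subset of $R\B_2^d$ with pairwise distances $\dist(x,x')\ge\delta$. The open $\dist$-balls of radius $\delta$ around its points cover $R\B_2^d$. Comparing volumes gives $G|\X|\ge(R/\delta)^d$. By connectedness, every point of $\X$ has another one within distance $2\delta$. Label $\X$ by properly two-coloring a spanning forest of this neighborhood graph.

Consider any mutual covering with $r_k^\pm\le\Delta_k^\pm/5$. By \eqref{eq:sep} below, $\Delta_k^\pm\le10\delta/3$, so all radii are less than $\delta$ and all components are single points. Hence $\Lambda\ge d\log(R/\delta)$, and \eqref{eq:old} asks for at least order $(R/\delta)LHW$ filters. Theorem~\ref{thm:main} needs only $\OO((R/\delta)(L+\log HW))$ for fixed $\eta$.

A gain in $K$ requires a large data set, because $\kappa\lesssim\log|\X|$ always holds. The gains in the radii and in the second layer apply to data sets of every size.

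\section{Conclusion}

The first layer of a translation-invariant threshold network needs a number of filters that is governed by the number of color channels and only logarithmically by the number of pixels. The second layer needs a number of weights per component that is governed by the local dimension of the data.

We leave three questions open. We do not know whether the term $\log HW$ in the number of filters is necessary, or whether the factor $\kappa$ in the number of parameters is. Also, our new bound on $K$ uses each weight vector with a whole grid of biases, and we have not proved it for the unmodified algorithm of \citet{DFG26}.

\appendix

\section{Generalized theory}\label{sec:general}

From now on, $\G$ is any finite group of orthogonal maps of $\R^d$, and $G=|\G|$. Let $\mu$ be the least number of vectors whose orbits together span $\R^d$. If $\G$ permutes the coordinates, then $\mu$ is the number of its orbits on $[d]$. Indeed, one basis vector per orbit suffices, and the orbit of any vector projects to a single point of the fixed space. So $\mu=\mu_0$ for these groups, and $\mu=L$ for translations.

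\subsection{Notation and tools}

A subspace $V$ is \emph{invariant} if $QV=V$ for all $Q\in\G$. The orthogonal projection $P_V$ then commutes with $\G$. For $x\in\R^d$ put
\[
\Sigma_x=\frac1G\sum_{Q\in\G}(Qx)(Qx)^\top,\qquad |x|_*=\norm{\Sigma_x}^{1/2},\qquad \rk(x)=\dim\spn(\G x).
\]
Since $\inp{e}{\Sigma_xe}=G^{-1}\sum_Q\inp{x}{Qe}^2$, the function $|\cdot|_*$ is a norm. The matrix $\Sigma_x$ commutes with $\G$, has trace $\norm x^2$, and has range $\spn(\G x)$. In particular, $\norm x^2\le\rk(x)|x|_*^2$. For invariant $V$ we have $\Sigma_{P_Vx}=P_V\Sigma_xP_V$, so $P_V$ increases neither $|\cdot|_*$ nor $\rk$.

We write $\xi$ for a standard normal variable and $\Gamma(t)=\Pr(\xi>t)$. The function $\Gamma$ is $\frac12$-Lipschitz, and $\Gamma(t)\le t^{-3}$ for $t>0$. The $\varepsilon_i$ are independent random signs. We use the following known results.

\begin{itemize}
\item[(T1)] If $f$ is $\ell$-Lipschitz and $g$ is standard Gaussian, then $f(g)\le\E f(g)+\ell\sqrt{2t}$ with probability at least $1-e^{-t}$. A standard Gaussian $p\times m$ matrix has expected norm at most $\sqrt p+\sqrt m$. For any matrix $B$, $w(B^\top T)\le\norm Bw(T)$. See \citet{BLM13} and \citet{Ver18}.

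\item[(T2)] \emph{Dual Sudakov inequality} \citep{PT86}. For any norm $|\cdot|$ on $\R^d$, the ball $\B_2^d$ can be covered by $\exp(\OO(t^{-2}(\E|g|)^2))$ balls of radius $t$ in that norm.

\item[(T3)] \emph{Transportation inequality} \citep{Tal96}. Let $Y\in\R^m$ have a density, and let $\KL(Y)$ be its relative entropy with respect to $\mathcal N(0,I_m)$. Obtain $Y_i'$ from $Y_i$ by the monotone map that sends the conditional law of $Y_i$ given $Y_1,\dots,Y_{i-1}$ to $\mathcal N(0,1)$. Then $Y_i'$ is a function of $Y_1,\dots,Y_i$, it is standard normal and independent of $(Y_1,\dots,Y_{i-1})$, and $\E\norm{Y-Y'}^2\le2\KL(Y)$. This is the one-dimensional inequality combined with the chain rule.

\item[(T4)] Let $(y_i,\vartheta_i)\in\R^d\times\R$ be finitely many independent pairs, and let $T\subset\R^d$ be finite. Suppose that, for fixed $(y,\vartheta)$, the value $\phi_x(y,\vartheta)\in[0,1]$ is an $\ell(\vartheta)$-Lipschitz function of $\inp xy$. Put $S_x=\sum_i\phi_x(y_i,\vartheta_i)$. For either fixed sign, with probability at least $1-e^{-t}$,
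\[
\max_{x\in T}\pm(S_x-\E S_x)\lesssim\E\max_{x\in T}\sum_i\varepsilon_i\ell(\vartheta_i)\inp{x}{y_i}+\Big(t\max_{x\in T}\E S_x\Big)^{1/2}+t.
\]
This is the concentration inequality of \citet{KR05}, followed by symmetrization and contraction \citep[Chapter~11]{BLM13}.

\item[(T5)] Independent symmetric $d\times d$ random matrices $X_k$ satisfy $\E\tr\exp(\sum_kX_k)\le d\prod_k\norm{\E e^{X_k}}$ \citep{AW02}.
\end{itemize}

\subsection{Generalized memorization algorithm}

Algorithm~\ref{alg} applies to $\G$ as written. We additionally allow lines~\ref{line:a1}--\ref{line:a2} to be replaced by a given set of anchors.

\begin{definition}
Let $\gamma\in(0,1)$. A finite set $\A\subset\X^+$ is a \emph{$\gamma$-anchor set} if for every $x\in\X^+$ there is $a\in\A$ with $\dist(x,a)\le\gamma\,\dist(a,\X^-)$.
\end{definition}

\begin{lemma}\label{lem:anchors}
For a $(\beta,\delta)$-admissible covering with $0<\beta<1/2$,
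\begin{equation}\label{eq:sep}
\dist(\X_k^\pm,\X^\mp)\ge(1-2\beta)\Delta_k^\pm,
\end{equation}
and $\Cc^+$ is a $\beta/(1-\beta)$-anchor set. If $\beta\le1/5$, then lines~\ref{line:a1}--\ref{line:a2} produce a $2/3$-anchor set with at most $M^+$ elements.
\end{lemma}

\begin{proof}
Let $x\in\X_k^+$, $x'\in\X_l^-$, and $D=\dist(c_k^+,c_l^-)$. Then $D\ge\max\{\Delta_k^+,\Delta_l^-\}$. The triangle inequality gives $\dist(x,x')\ge(1-2\beta)D$ and $\dist(c_k^+,x')\ge(1-\beta)D$, which proves the first two claims. If $\beta\le1/5$ and $a,x\in\X_k^+$, then $\dist(x,a)\le\frac25\Delta_k^+\le\frac23\dist(a,\X^-)$. So no component contains two of the selected anchors.
\end{proof}

The restriction $\beta<1/2$ is necessary. If $Qx\ne x$, then $\X^+=\{x,\frac32x\}$ and $\X^-=\{Qx,\frac12x\}$ have a covering with $\beta=1/2$ and centers $\frac32x,\frac12x$. No invariant function interpolates them.

\subsection{Proof of the main result}

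\begin{theorem}[size of $\G$-invariant net]\label{thm:general}
For $\beta<1/2$ and $\gamma<1$ there is a constant $C=C(\beta,\gamma)$ with the following property. Let $\X\subset R\B_2^d$ be finite with a $(\beta,\delta)$-admissible mutual covering, and let $\A$ be a fixed $\gamma$-anchor set with $|\A|\le M^+$. Suppose that $\lambda\ge CR$, that $nq\ge C(\kappa+\Lambda)$, and that one of the following holds:
\begin{enumerate}
\item[(a)] $n\ge C(\mu+\log(2d/\eta))$ and $J\ge C\lambda/\delta$;
\item[(b)] $q=1$ and $nJ\ge C\lambda(\Lambda/\delta+\omega)$.
\end{enumerate}
Then, with probability at least $1-\eta$, Algorithm~\ref{alg} with anchors $\A$ outputs a $\G$-invariant network that interpolates $\X$.
\end{theorem}

\begin{theorem}[universal $\G$-equivariant layer]\label{thm:generaluniversal}
For $\gamma<1$ there is $C=C(\gamma)$ such that, if $\lambda\ge CR$ and (a) holds, then the following is true with probability at least $1-\eta$. For every $\X\subset R\B_2^d$ with $\dist(\X^+,\X^-)\ge\delta$ and every $\gamma$-anchor set, the exhaustive version interpolates $\X$.
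\end{theorem}

For $J=1$ the first layer is exactly that of \citet{DFG26}. So case (b) gives the larger radii and the sparse second layer for their first layer as well.

The proof has two parts. Lemmas~\ref{lem:norm}--\ref{lem:coupling} lead to Lemma~\ref{lem:gauss}, which says that the histograms in the first layer are uniformly almost Gaussian. Lemmas~\ref{lem:gap} and~\ref{lem:key} then describe where a filter of the second layer is active. We prove the theorems at the end.

\subsubsection*{The first layer}

\begin{lemma}\label{lem:norm}
For $g\sim\mathcal N(0,I_d)$ we have $\E|g|_*\lesssim\sqrt{\mu+\log d}$.
\end{lemma}

\begin{proof}
After a unitary change of basis, $\mathbb C^d=\bigoplus_\pi\mathbb C^{d_\pi\times m_\pi}$. Here $\pi$ runs through at most $d$ inequivalent irreducible unitary representations, and $Q$ acts on block $\pi$ by left multiplication with $\pi(Q)$. The space $\mathbb C^d$ is a quotient of $\mu$ copies of the regular representation, so $m_\pi\le\mu d_\pi$.

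Let $g'$ be an independent copy of $g$. Let $X_\pi$ be the blocks of $g+\mathrm ig'$, and let $Y_\pi$ be the blocks of a unit vector $e\in\R^d$. By Schur orthogonality,
\[
\frac1G\sum_Q\inp{g}{Qe}^2\le\frac1G\sum_Q\Big|\sum_\pi\tr(X_\pi^*\pi(Q)Y_\pi)\Big|^2=\sum_\pi\frac{\norm{Y_\pi X_\pi^*}_F^2}{d_\pi}\le\max_\pi\frac{\norm{X_\pi}^2}{d_\pi}.
\]
The real and imaginary parts of $X_\pi$ are standard Gaussian matrices. So $\norm{X_\pi}/\sqrt{d_\pi}$ has mean at most $2(1+\sqrt\mu)$ and is $1$-Lipschitz in $(g,g')$. The claim follows from (T1) and a union bound over $\pi$.
\end{proof}

\begin{lemma}\label{lem:subspaces}
For each integer $m\ge1$ there is a family $\mathcal U_m$ of invariant subspaces of dimension at most $m$, with $\log|\mathcal U_m|\lesssim m(\mu+\log d)$, that has the following property. If $\rk(x)\le m$, then there is $U\in\mathcal U_m$ such that $|P_{V^\perp}x|_*\le\frac12|x|_*$ for all invariant $V\supset U$.
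\end{lemma}

\begin{proof}
The set $\{x:\rk(x)\le m,\ |x|_*=1\}$ lies in $\sqrt m\,\B_2^d$. By (T2) and Lemma~\ref{lem:norm}, it contains a $\frac12$-net for $|\cdot|_*$ with $\exp(\OO(m(\mu+\log d)))$ points. Let $\mathcal U_m$ consist of $\{0\}$ and the spaces $\spn(\G v)$ for $v$ in this net. By scaling we may assume $|x|_*=1$. If $v$ is a nearest net point and $V\supset\spn(\G v)$, then $|P_{V^\perp}x|_*=|P_{V^\perp}(x-v)|_*\le\frac12$.
\end{proof}

We now describe each unit vector by a code whose stage $j$ costs $\OO(2^j\nu)$ bits, where
\[
\nu=\mu+\log(2dn),\qquad S=\lfloor\log_2d\rfloor .
\]

\begin{lemma}\label{lem:code}
To every unit vector $x$ one can assign nonnegative numbers $b=(b_0,\dots,b_{S+1})$, an orthogonal decomposition $\R^d=U_0\oplus\dots\oplus U_{S+1}$ into invariant subspaces, and vectors $z_j\in U_j$, such that the following hold.
\begin{enumerate}
\item[(i)] The sum $z=\sum_jz_j$ satisfies $\norm z\le1$ and $\norm{x-z}\le1/(dn)$.
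\item[(ii)] As $x$ varies, $b$ takes at most $(2d)^4$ values, and $Z_j=(U_0,z_0,\dots,U_j,z_j)$ takes at most $\exp(\OO(2^j\nu))$ values.
\item[(iii)] We have $\sum_j2^jb_j\lesssim1$, and $\inp{e}{\Sigma_xe}\lesssim\sum_jb_j\norm{P_{U_j}e}^2$ for all $e\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the eigenvalues of $\Sigma_x$, followed by zeros. For $0\le r\le S$, let $x^{(r)}$ be the projection of $x$ onto the sum of the eigenspaces with eigenvalue in $(\varsigma_{2^{r+1}},\varsigma_{2^r}]$. Eigenspaces are invariant and $x$ lies in the range of $\Sigma_x$. Hence
\[
\Sigma_x=\sum_r\Sigma_{x^{(r)}},\qquad\rk(x^{(r)})\le2^{r+1},\qquad|x^{(r)}|_*^2\le\varsigma_{2^r}.
\]
Moreover, $\sum_r2^r\varsigma_{2^r}\le2\tr\Sigma_x=2$. Round $\varsigma_{2^r}$ up to a multiple $\bar\varsigma_r$ of $2^{-r}/(S+1)$. Then $\sum_r2^r\bar\varsigma_r\le3$, so there are at most $\binom{4(S+1)}{S+1}\le(2d)^4$ possible sequences $(\bar\varsigma_r)$.

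Start with $V_{-1}=\{0\}$. For $j=0,\dots,S$ and each $r\le j$, apply Lemma~\ref{lem:subspaces} with $m=2^{r+1}$ to $P_{V_{j-1}^\perp}x^{(r)}$. Let $V_j$ be the sum of $V_{j-1}$ and these $j+1$ subspaces. Put $V_{S+1}=\R^d$ and $U_j=V_j\cap V_{j-1}^\perp$. Then $\dim U_j\le2^{j+2}$. The residual of $x^{(r)}$ is halved at each of the stages $r,\dots,j-1$, so
\begin{equation}\label{eq:decay}
|P_{U_j}x^{(r)}|_*\le|P_{V_{j-1}^\perp}x^{(r)}|_*\le2^{-(j-r)_+}\sqrt{\bar\varsigma_r}.
\end{equation}

Fix an orthonormal basis for every subspace that can occur as some $U_j$. Obtain $z_j$ by rounding the coordinates of $P_{U_j}x$ towards zero to multiples of $1/(d^2n)$. This gives (i). Given the earlier stages, there are at most $(3d^2n)^{2^{j+2}}\prod_{r\le j}|\mathcal U_{2^{r+1}}|=\exp(\OO(2^j\nu))$ possibilities at stage $j$. Multiplying over the stages gives the bound for $Z_j$ in (ii).

Finally, put $e_j=P_{U_j}e$. The triangle inequality, \eqref{eq:decay}, and the Cauchy--Schwarz inequality give
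\[
\inp{e}{\Sigma_{x^{(r)}}e}\le\bar\varsigma_r\Big(\sum_j2^{-(j-r)_+}\norm{e_j}\Big)^2\lesssim\bar\varsigma_r\sum_j2^{|j-r|/2-2(j-r)_+}\norm{e_j}^2.
\]
Sum over $r$ and set $b_j=\sum_r\bar\varsigma_r2^{|j-r|/2-2(j-r)_+}$. Then $b$ depends only on $(\bar\varsigma_r)$, and
\[
\sum_j2^jb_j=\sum_r2^r\bar\varsigma_r\sum_j2^{-|j-r|/2}\lesssim1.\qedhere
\]
\end{proof}

The next lemma allows $x$ to depend on the weight vectors. It changes these vectors slightly so that their inner products with $z$ are Gaussian nevertheless.

\begin{lemma}\label{lem:coupling}
Let $g_1,\dots,g_n\sim\mathcal N(0,I_d)$ be independent. Let $x$ be a measurable function of them with finitely many values, all unit vectors, and let $U_j,z_j,z$ be assigned to $x$ by Lemma~\ref{lem:code}. There are random vectors $\tilde g_1,\dots,\tilde g_n$ with $\E\norm{\tilde g_k}^2=d$ and
\begin{equation}\label{eq:cost}
\sum_{k=1}^n\E\norm{P_{U_j}(g_k-\tilde g_k)}^2\lesssim2^j\nu\qquad\text{for all }j.
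\end{equation}
Moreover, if $\xi$ is independent of everything else, then for all $k\in[n]$ and $Q\in\G$ the variable
\[
\xi_{k,Q}=\inp{z}{Q\tilde g_k}+(1-\norm z^2)^{1/2}\xi
\]
is standard normal.
\end{lemma}

\begin{proof}
Put $V_j=U_0\oplus\dots\oplus U_j$ and $V_{-1}=\{0\}$. Fix $j$ and a value $c$ of $Z_j$ of probability $p_c>0$, and condition on $Z_j=c$. Then $V_{j-1}$ and $U_j$ are deterministic. Let $Y^{(k)}$ be the coordinate vector of $P_{V_j}g_k$ in an orthonormal basis that lists first a basis of $V_{j-1}$ and then one of $U_j$. Apply (T3) to the conditional law of $Y^{(k)}$. Let $\tilde g_{k,j}\in U_j$ be the vector given by the last $\dim U_j$ transformed coordinates. Doing this for every $c$ defines $\tilde g_{k,j}$ almost surely, and we put $\tilde g_k=\sum_j\tilde g_{k,j}$.

Given $Z_j=c$, the law of $(g_1,\dots,g_n)$ has relative entropy $\log(1/p_c)$. Relative entropy with respect to a product measure is superadditive, and projections do not increase it. Thus $\sum_k\KL(Y^{(k)})\le\log(1/p_c)$. By (T3), the left side of \eqref{eq:cost} is at most $2\sum_cp_c\log(1/p_c)$. This is $\OO(2^j\nu)$ by Lemma~\ref{lem:code}(ii).

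Now fix $k$ and $Q$, and let $\mathcal F_j$ be the $\sigma$-algebra generated by $Z_j$ and $P_{V_{j-1}}g_k$. By (T3), the vectors $\tilde g_{k,r}$ with $r<j$ are $\mathcal F_j$-measurable, and given $\mathcal F_j$ the vector $\tilde g_{k,j}$ is standard Gaussian in $U_j$. In particular, $\E\norm{\tilde g_k}^2=\E\sum_j\dim U_j=d$. Since $Q^\top z_j\in U_j$, the variable $\inp{z_j}{Q\tilde g_{k,j}}$ has conditional law $\mathcal N(0,\norm{z_j}^2)$. For $t\in\R$, the bounded variables
\[
M_j=\exp\Big(\sum_{r\le j}\big(\mathrm it\inp{z_r}{Q\tilde g_{k,r}}+\tfrac12t^2\norm{z_r}^2\big)\Big),\qquad M_{-1}=1,
\]
therefore satisfy $\E[M_j\mid\mathcal F_j]=M_{j-1}$. The spaces $U_r$ are orthogonal and invariant, so $\inp{z}{Q\tilde g_k}=\sum_r\inp{z_r}{Q\tilde g_{k,r}}$. Integrating out $\xi$ gives $\E e^{\mathrm it\xi_{k,Q}}=e^{-t^2/2}\E M_{S+1}=e^{-t^2/2}$.
\end{proof}

We call a random vector $y$ \emph{$\epsilon$-Gaussian} if $|\Pr(\inp xy>t)-\Gamma(t)|\le\epsilon$ for all unit vectors $x$ and all $t\in\R$.

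\begin{lemma}\label{lem:gauss}
Let $g_1,\dots,g_n\sim\mathcal N(0,I_d)$ be independent and let $\varphi\colon\R\to\R$ be $1$-Lipschitz. With probability at least $1-\eta$,
\begin{equation}\label{eq:gauss}
\sup_{\norm x=1}\Big|\frac1{nG}\sum_{k=1}^n\sum_{Q\in\G}\varphi(\inp{x}{Qg_k})-\E\varphi(\xi)\Big|\lesssim\sqrt{\frac{\mu+\log(2dn/\eta)}n}.
\end{equation}
Moreover, for each $\epsilon>0$ there is $C_\epsilon$ with the following property. If $n\ge C_\epsilon(\mu+\log(2d/\eta))$, then, with probability at least $1-\eta$, a uniformly chosen member of the family $(Qg_k)_{k\in[n],Q\in\G}$ is $\epsilon$-Gaussian.
\end{lemma}

\begin{proof}
Let $\mathcal E(x)$ be the expression inside the absolute value. Fix a value of $b$ from Lemma~\ref{lem:code}, and let $T_b$ be the set of unit vectors with this value. Let $T\subset T_b$ be finite, and let $x$ be the first maximizer of $\mathcal E$ in a fixed ordering of $T$. Apply Lemma~\ref{lem:coupling} and put $e_k=g_k-\tilde g_k$. Then
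\[
\inp{x}{Qg_k}-\xi_{k,Q}=\inp{x}{Qe_k}+\inp{x-z}{Q\tilde g_k}-(1-\norm z^2)^{1/2}\xi .
\]
We have $\E\varphi(\xi_{k,Q})=\E\varphi(\xi)$ and $1-\norm z^2\le2/(dn)$. By the Lipschitz property and Jensen's inequality,
\[
\E\max_T\mathcal E\le\Big(\frac1n\sum_k\E\inp{e_k}{\Sigma_xe_k}\Big)^{1/2}+\frac{\sqrt d}{dn}+\sqrt{\frac2{dn}}.
\]
Since $b$ is deterministic, Lemma~\ref{lem:code}(iii) and \eqref{eq:cost} give
\[
\sum_k\E\inp{e_k}{\Sigma_xe_k}\lesssim\sum_jb_j\sum_k\E\norm{P_{U_j}e_k}^2\lesssim\sum_jb_j2^j\nu\lesssim\nu .
\]
Letting $T$ increase to a dense subset of $T_b$ yields $\E\sup_{T_b}\mathcal E\lesssim\sqrt{\nu/n}$. This supremum is an $n^{-1/2}$-Lipschitz function of $(g_1,\dots,g_n)$. Now \eqref{eq:gauss} follows from (T1) and a union bound over $\pm\varphi$ and the at most $(2d)^4$ values of $b$.

For the second claim, choose finitely many Lipschitz functions, depending only on $\epsilon$, such that every indicator $\ind{\,\cdot>t}$ lies between two of them whose Gaussian means differ by at most $\epsilon/2$. Linear ramps along a fine finite grid, together with the constants $0$ and $1$, will do. For large $C_\epsilon$, \eqref{eq:gauss} and a union bound make the error at most $\epsilon/2$ for each of these functions.
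\end{proof}

\subsubsection*{The second layer}

From here on, implicit constants may depend on $\beta$ and $\gamma$. An anchor set remains one when $\gamma$ increases, so we may assume $\gamma\ge1/2$. Set
\[
\alpha=\gamma^{-1/4}\in(1,2),\quad c_0=\tfrac15(\alpha-1)\big(\Gamma(\alpha)-\Gamma(\alpha^2)\big),\quad A=\frac9{c_0},\quad\epsilon=\frac{c_0}{13A^2},
\]
and assume $\lambda>(3A+2)R$.

Fix an anchor $a$ and put $\rho=\dist(a,\X^-)\le2R$. Enumerate the probes as $y_1,\dots,y_s$, where $s=nq$. Let $t_i$ be the number chosen for $y_i$ in line~\ref{line:t}, and put $\theta_i=t_i-\inp{a}{y_i}\in[\rho,\rho+h)$. Then
\[
\Psi_a(x)\coloneqq\inp{\Phi(x)}{u_a}=\sum_{i=1}^s\ind{-\lambda\le t_i<\lambda}\,\ind{\inp{x-a}{y_i}>\theta_i}.
\]
Let $\psi(t)=\min\{1,\max\{t,0\}\}$. For $\vartheta\ge\rho$ and $D\in[\rho,2R]$, define
\begin{align*}
f_x(y,\vartheta)&=\psi\Big(\frac{\inp{x-a}{y}-\sqrt\gamma\,\vartheta}{(1-\sqrt\gamma)\vartheta}\Big),\\
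f_{x,D}(y,\vartheta)&=\ind{\vartheta\le AD}\,\ind{|\inp ay|\le AR}\,\psi\Big(\frac{\inp{x-a}{y}-\vartheta}{\epsilon D}-1\Big).
\end{align*}
For any numbers $\vartheta_i$ with $\rho\le\vartheta_i\le\theta_i\le\vartheta_i+\epsilon\rho$, we have
\begin{equation}\label{eq:sandwich}
\sum_if_{x,D}(y_i,\vartheta_i)\le\Psi_a(x)\le\sum_if_x(y_i,\vartheta_i).
\end{equation}
Indeed, $\inp{x-a}{y_i}>\theta_i$ implies $f_x(y_i,\vartheta_i)=1$. If $f_{x,D}(y_i,\vartheta_i)>0$, then $\inp{x-a}{y_i}>\vartheta_i+\epsilon D\ge\theta_i$ and $|t_i|\le AR+AD+\epsilon\rho<\lambda$.

\begin{lemma}\label{lem:gap}
Let $y$ and $\vartheta\sim\mathrm{Unif}([\rho,\rho+h'])$ be independent. Suppose that either $h'=0$ and $y$ is $\epsilon$-Gaussian, or $h'>0$ and $y\sim\mathcal N(0,I_d)$. For $D\in[\rho,2R]$ put $p_D=D/(D+h')$. Then
\begin{equation}\label{eq:weight}
\E\min\{1,D/\vartheta\}^2\le3p_D.
\end{equation}
If $\norm{x-a}\le\gamma\rho$ and $\norm{x'-a}\ge D$, then
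\[
\E f_x\lesssim p_\rho,\qquad\E f_{x',D}\lesssim p_D,\qquad\E f_{x',D}-\E f_x\ge3c_0p_D .
\]
\end{lemma}

\begin{proof}
The left side of \eqref{eq:weight} is at most $\min\{1,2D/h'\}\le3p_D$. Together with $\Gamma(t)\le t^{-3}$, this gives
\begin{equation}\label{eq:tails}
\Pr(\vartheta\le AD)\le3A^2p_D,\qquad\E\,\ind{\vartheta>AD}\,\Gamma(\vartheta/D)\le3p_D/A .
\end{equation}
In particular, $\E f_{x',D}\lesssim p_D$. Next, $f_x\le\ind{\inp{x-a}{y}>\sqrt\gamma\,\vartheta}$, and $p_\rho=1$ if $h'=0$. So in both cases
\begin{equation}\label{eq:near}
\E f_x\le\E\Gamma(\alpha^2\vartheta/\rho)+\epsilon p_\rho .
\end{equation}
By \eqref{eq:weight} with $D=\rho$, this is at most $4p_\rho$.

In the other direction,
\[
f_{x',D}\ge\ind{\vartheta\le AD}\big(\ind{\inp{x'-a}{y}>\vartheta+2\epsilon D}-\ind{|\inp ay|>AR}\big).
\]
Given $\vartheta$, the expectation of the bracket is at least
\[
\Gamma(\vartheta/D+2\epsilon)-2\Gamma(A)-3\epsilon\ge\Gamma(\vartheta/D)-2A^{-3}-4\epsilon .
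\]
By \eqref{eq:tails},
\begin{equation}\label{eq:far}
\E f_{x',D}\ge\E\Gamma(\vartheta/D)-(9/A+12A^2\epsilon)p_D .
\end{equation}
The difference $\Gamma(\vartheta/D)-\Gamma(\alpha^2\vartheta/\rho)$ is always nonnegative. It is at least $\Gamma(\alpha)-\Gamma(\alpha^2)$ on the event $\vartheta\le\alpha D$, which has probability at least $(\alpha-1)p_D$. Its expectation is thus at least $5c_0p_D$. Subtract \eqref{eq:near} from \eqref{eq:far}, and use $p_\rho\le p_D$ and $9/A+13A^2\epsilon=2c_0$.
\end{proof}

\begin{lemma}\label{lem:key}
Under the assumptions of Theorem~\ref{thm:general}, with probability at least $1-\eta$, every $a\in\A$ satisfies
\[
\Psi_a(x)<\Psi_a(x')\quad\text{for all }x\in\G\X^+\cap\B(a,\gamma\,\dist(a,\X^-))\text{ and all }x'\in\G\X^-.
\]
\end{lemma}

\begin{proof}
In this proof, implicit constants do not depend on $C$.

\emph{The two cases.} Fix $a$. By \eqref{eq:sep}, $\rho\ge(1-2\beta)\delta$. In case (a) we have $h\le\epsilon\rho$ for large $C$. We put $\vartheta_i=\rho$ and $h'=0$, and we condition on $g=(g_1,\dots,g_n)$. The probes are then independent, and the average of their laws is the uniform law on the family $(Qg_k)_{k,Q}$. By Lemma~\ref{lem:gauss}, this law is $\epsilon$-Gaussian except with probability $\eta/2$.

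In case (b) we put $\vartheta_i=\theta_i$ and $h'=h$, and we do not condition. The pairs $(y_i,\vartheta_i)$ are independent, and $y_i$ is standard Gaussian. Since $\zeta_i$ is uniform modulo $h$, the variable $\vartheta_i$ is uniform on $[\rho,\rho+h)$ and independent of $y_i$.

In both cases \eqref{eq:sandwich} holds. The expectations of the two sums there are $s$ times the expectations in Lemma~\ref{lem:gap}.

\emph{Splitting the data.} The sets $Q'\X^\pm_{k,Q}$ with $Q,Q'\in\G$ cover $\G\X^\pm$. To each of them we attach a set $T$, a scale $D\in[\rho,2R]$, and functions $(\phi_x)_{x\in T}$, ignoring empty $T$.
\begin{itemize}
\item For a positive set, let $T=Q'\X^+_{k,Q}\cap\B(a,\gamma\rho)$, $D=\rho$, and $\phi_x=f_x$.
\item For a negative set, let $T=Q'\X^-_{k,Q}$, $D=\min_{x\in T}\norm{x-a}$, and $\phi_x=f_{x,D}$.
\end{itemize}
In either case some point of $T$ has $\dist$-distance at most $2D$ from the opposite class. So \eqref{eq:sep} gives $\Delta_k^\pm\lesssim D$, and hence
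\[
\diam T\lesssim D,\qquad w^2(T)\lesssim\min\{\kappa D^2,\omega D^3\}.
\]
Put $\Xi=\Lambda+w^2(T)/D^2$. Since $1/p_D=1+h'/D$ and $D\gtrsim\delta$, the assumptions give
\begin{equation}\label{eq:budget}
\Xi/p_D\lesssim\Lambda+\kappa+h'(\Lambda/\delta+\omega)\lesssim s/C .
\end{equation}
As a function of $\inp xy$, the value $\phi_x(y,\vartheta)$ is $\OO(1/\max\{D,\vartheta\})$-Lipschitz. To apply (T4), we show that
\begin{equation}\label{eq:rad}
\mathcal R\coloneqq\E\max_{x\in T}\sum_i\frac{\varepsilon_i\inp{x}{y_i}}{\max\{D,\vartheta_i\}}\lesssim\sqrt{sp_D\Xi}.
\end{equation}

\emph{Proof of \eqref{eq:rad} in case (b).} Given the signs and the $\vartheta_i$, the vector $\sum_i\varepsilon_iy_i/\max\{D,\vartheta_i\}$ is centered Gaussian with covariance $\sum_i\max\{D,\vartheta_i\}^{-2}I_d$. By \eqref{eq:weight}, $\mathcal R\le\sqrt{3sp_D}\,w(T)/D$.

\emph{Proof of \eqref{eq:rad} in case (a).} Here $p_D=1$, and $\mathcal R$ is a function of $g\in\R^{nd}$. Put $B_k=\sum_{j\le q}\varepsilon_{k,j}Q_{k,j}$ and $B=[B_1\ \cdots\ B_n]$. For any fixed $x_0\in T$,
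\[
\mathcal R(g)=D^{-1}\,\E_B\max_{x\in T}\inp{x-x_0}{Bg}.
\]
Expand $(B_kB_k^\top)^m$ and average over the signs. What remains is a sum of $\E(\sum_j\varepsilon_{k,j})^{2m}\le q^m\E\xi^{2m}$ orthogonal matrices. Hence
\[
\norm{\E\exp(B_kB_k^\top/(4q))}\le\E e^{\xi^2/4}=\sqrt2 .
\]
By (T5), Jensen's inequality, and $n\ge\log d$, we get $\E\norm B^2\le4q(n+\log d)\le8s$. So $\mathcal R(g)$ is $\OO(\sqrt s)$-Lipschitz, and by (T1) its mean is $\OO(\sqrt s\,w(T)/D)$. By (T1) again, \eqref{eq:rad} holds except with probability $e^{-3\Lambda}$.

\emph{Conclusion.} Apply (T4) with $t=3\Lambda$, to the upper deviation for positive sets and to the lower deviation for negative sets. By Lemma~\ref{lem:gap}, \eqref{eq:rad}, and \eqref{eq:budget}, the deviation is, uniformly on $T$,
\[
\OO\big(\sqrt{sp_D\Xi}+\Lambda\big)=\OO(sp_D/\sqrt C).
\]
For large $C$ this is at most $c_0sp_D$. There are at most $M^+(M^++M^-)G^2\le2(M^+M^-G)^2$ pairs $(a,T)$. So the total failure probability is at most $\eta/2+4(M^+M^-G)^2e^{-3\Lambda}\le\eta$.

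On the remaining event, take $x,x'$ as in the statement, and let $D$ be the scale of a negative set containing $x'$. By \eqref{eq:sandwich} and Lemma~\ref{lem:gap},
\[
\Psi_a(x')-\Psi_a(x)\ge3c_0sp_D-c_0sp_D-c_0sp_\rho>0.\qedhere
\]
\end{proof}

\subsubsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Invariance is immediate from \eqref{eq:net}. If $x\in\X^-$, then $\Psi_a(Q^\top x)\ge m_a$ for all $a$ and $Q$ by the definition of $m_a$. So $F(x)=-1$. If $x\in\X^+$, then there are $a\in\A$ and $Q\in\G$ with $\norm{Q^\top x-a}\le\gamma\,\dist(a,\X^-)$. On the event of Lemma~\ref{lem:key} we have $\Psi_a(Q^\top x)<m_a$, and so $F(x)=+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generaluniversal}]
By Lemma~\ref{lem:gauss}, with probability at least $1-\eta$, the uniform law on the $s=nG$ probes is $\epsilon$-Gaussian. This event does not involve the data. For any data set and anchor we have $h\le\epsilon\delta\le\epsilon\rho$ if $C$ is large. Apply \eqref{eq:sandwich} and Lemma~\ref{lem:gap} with $\vartheta_i=D=\rho$ and $h'=0$. They give $\Psi_a(x')-\Psi_a(x)\ge3c_0s$ whenever $\norm{x-a}\le\gamma\rho$ and $\norm{x'-a}\ge\rho$. Every $x'\in\G\X^-$ satisfies the latter condition, so interpolation follows as in the previous proof.
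\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:universal}]
Take $\beta=1/5$ and $\gamma=2/3$, so that all constants are absolute. Put $\lambda=CR$ and $\nu_\eta=\mu+\log(2d/\eta)$. For translations, $\nu_\eta\lesssim L+\log(2HW/\eta)$.

\emph{Number of filters.} By Lemma~\ref{lem:anchors}, the algorithm selects a $2/3$-anchor set with at most $M^+$ elements. If $\nu_\eta\le\Lambda+\delta\omega$, use case (a) of Theorem~\ref{thm:general} with
\[
n=\lceil C\nu_\eta\rceil,\qquad J=\lceil C\lambda/\delta\rceil,\qquad q=\lceil C(\kappa+\Lambda)/n\rceil.
\]
Otherwise use case (b) with
\[
n=\lceil C(\kappa+\Lambda)\rceil,\qquad J=\lceil C\lambda(\Lambda/\delta+\omega)/n\rceil,\qquad q=1.
\]
In both cases, \eqref{eq:kappa} and $\delta\le2R$ give
\[
nq\lesssim\kappa+\Lambda,\qquad K=nJ\lesssim\frac R\delta\min\{\nu_\eta,\ \Lambda+\delta\omega\}.
\]

\emph{Number of parameters.} The first layer has at most $(d+1)K$ parameters, or $dn+K$ if each $g_k$ is counted once. Each anchor adds at most $nq$ nonzero weights, one bias, and one output weight. This proves Theorem~\ref{thm:main}, and the same bounds hold for every $\G$ with $\nu_\eta$ in place of $L+\log(2HW/\eta)$.

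\emph{Universal layer.} Apply Theorem~\ref{thm:generaluniversal} with $n$ and $J$ as in case (a). The selected anchors lie in a bounded set and are more than $2\delta/3$ apart. So there are finitely many of them even if $\X$ is infinite. The minima $m_a$ exist because $\Psi_a$ takes values in $\{0,\dots,s\}$.
\end{proof}

\section{Proofs of the lower bounds}\label{sec:lowerproofs}

Both proofs count labelings, in the manner of \citet{BH89}. We use two standard facts. By the Sauer--Shelah lemma, $M$ linear functionals on $\R^p$ produce at most $(M+1)^p$ patterns under $\sigma$. Also, $K\ge m$ hyperplanes divide $\R^m$ into at most $(eK/m)^m$ open cells.

\begin{proof}[Proof of Theorem~\ref{thm:lowerK}]
Put $m=\mu_0$ and $r=R/\delta$. We choose the data in the fixed space, which we identify with $\R^m$. There $\dist$ is the Euclidean distance, and $\inp{x}{Qv}=\inp xv$ for all $Q$. So each filter reports only whether $x$ lies in one affine half-space.

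If $m=1$, take $\lfloor2r\rfloor+1$ points with spacing $\delta$ and alternating labels. Each pair of neighbors needs its own filter.

Let $m\ge2$. By a volume comparison, $R\B_2^m$ contains $N=\lceil r^m\rceil$ points with pairwise distances at least $\delta$. Put $K=\lfloor mr/20\rfloor$, which is at least $m$ for $r\ge20$. A layer with fewer filters can be padded to have $K$. On these points, $K$ filters define at most $(N+1)^{(m+1)K}$ different maps. After a small decrease of the biases, no point lies on a hyperplane and the map is unchanged. So each map takes at most $(eK/m)^m\le N/16$ values. The number of labelings that factor through such a map is therefore at most
\[
(N+1)^{(m+1)K}\,2^{N/16}.
\]
Now $(m+1)K\log_2(N+1)\lesssim m^3r\log r$, whereas $N\ge r^m\ge m^3r^2/8$ for $r\ge4$. If $r$ exceeds an absolute constant, then the count is less than $2^N$, and some labeling is missed. That labeling is not constant, so both of its classes are nonempty.
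\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerP}]
Suppose that every labeling is realized with at most $P$ parameters. We may assume $P\le N$. Each layer has at most $P$ filters. There are $(dGN)^{\OO(P)}$ ways to choose the numbers of filters, the assignment of filters to shared weight vectors, and the positions of the nonzero weights.

Fix these choices. On the $N$ points, the inputs to the first-layer activations are at most $NPG$ linear functionals of at most $P$ parameters. They produce at most $(NPG+1)^P$ patterns. For each such pattern, the same bound holds for the second layer, whose output determines the labels. Hence $2^N\le(dGN)^{\OO(P)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahlswede and Winter(2002)]{AW02}
R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inf. Theory}, 48, 2002.

\bibitem[Asadi et~al.(2018)]{AAV18}
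A.~R. Asadi, E.~Abbe, and S.~Verd\'u. Chaining mutual information and tightening generalization bounds. In \emph{NeurIPS}, 2018.

\bibitem[Bartl and Mendelson(2026)]{BM26}
D.~Bartl and S.~Mendelson. On the structure of marginals in high dimensions. arXiv:2603.17291, 2026.

\bibitem[Baum(1988)]{Baum88}
E.~B. Baum. On the capabilities of multilayer perceptrons. \emph{J. Complexity}, 4, 1988.

\bibitem[Baum and Haussler(1989)]{BH89}
E.~B. Baum and D.~Haussler. What size net gives valid generalization? \emph{Neural Comput.}, 1, 1989.

\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Cannon and Cowen(2004)]{CC04}
A.~H. Cannon and L.~J. Cowen. Approximation algorithms for the class cover problem. \emph{Ann. Math. Artif. Intell.}, 40, 2004.

\bibitem[Daniely and Mehalel(2026)]{DaMe26}
A.~Daniely and I.~Mehalel. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415, 2026.

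\bibitem[Dirksen and Mendelson(2021)]{DM21}
S.~Dirksen and S.~Mendelson. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. \emph{J. Eur. Math. Soc.}, 23, 2021.

\bibitem[Dirksen et~al.(2022a)]{DGJS22}
S.~Dirksen, M.~Genzel, L.~Jacques, and A.~Stollenwerk. The separation capacity of random neural networks. \emph{J. Mach. Learn. Res.}, 23, 2022a.

\bibitem[Dirksen et~al.(2022b)]{DMS22}
S.~Dirksen, S.~Mendelson, and A.~Stollenwerk. Fast metric embedding into the Hamming cube. arXiv:2204.04109, 2022b.

\bibitem[Dirksen et~al.(2024)]{DFG24}
S.~Dirksen, P.~Finke, and M.~Genzel. Memorization with neural nets: Going beyond the worst case. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem[Dirksen et~al.(2026)]{DFG26}
S.~Dirksen, P.~Finke, and P.~Geuchen. Memorization capacity of invariant convolutional neural nets. arXiv:2610.38938, 2026.

\bibitem[Jacques(2015)]{Jac15}
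L.~Jacques. A quantized Johnson--Lindenstrauss lemma: The finding of Buffon's needle. \emph{IEEE Trans. Inf. Theory}, 61, 2015.

\bibitem[Klein and Rio(2005)]{KR05}
T.~Klein and E.~Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.}, 33, 2005.

\bibitem[Mroueh et~al.(2015)]{MVP15}
Y.~Mroueh, S.~Voinea, and T.~Poggio. Learning with group invariant features: A kernel perspective. In \emph{NeurIPS}, 2015.

\bibitem[Nguyen and Hein(2018)]{NH18}
Q.~Nguyen and M.~Hein. Optimization landscape and expressivity of deep CNNs. In \emph{ICML}, 2018.

\bibitem[Pajor and Tomczak-Jaegermann(1986)]{PT86}
A.~Pajor and N.~Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc. Amer. Math. Soc.}, 97, 1986.

\bibitem[Plan and Vershynin(2014)]{PV14}
Y.~Plan and R.~Vershynin. Dimension reduction by random hyperplane tessellations. \emph{Discrete Comput. Geom.}, 51, 2014.

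\bibitem[Rajput et~al.(2021)]{Raj21}
S.~Rajput, K.~Sreenivasan, D.~Papailiopoulos, and A.~Karbasi. An exponential improvement on the memorization capacity of deep threshold networks. In \emph{NeurIPS}, 2021.

\bibitem[Russo and Zou(2016)]{RZ16}
D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.

\bibitem[Talagrand(1996)]{Tal96}
M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.

\bibitem[Vershynin(2018)]{Ver18}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Vershynin(2020)]{Ver20}
R.~Vershynin. Memory capacity of neural networks with threshold and rectified linear unit activations. \emph{SIAM J. Math. Data Sci.}, 2, 2020.

\end{thebibliography}

\end{document}
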